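# Exact Layer-wise Partial Model Training: Frozen Layers Cost Only Additively in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Layer-wise partial model training lets a weak device in Federated Learning (FL) stop back-propagation before the shallow layers. With heterogeneous data this loses the global optimum, and the known repairs multiply the device's work by the number $k$ of frozen parameters. We replace this factor by an additive term. We consider a smooth, strongly convex global loss with condition number $\kappa$, arbitrary data heterogeneity, and full-batch rounds in which all devices report their losses along with their truncated gradients. A deterministic algorithm reaches accuracy $\epsilon$ in $O((\sqrt\kappa+k\log\kappa)\log\frac1\epsilon)$ rounds, of which only $O(k\log\kappa\log\frac1\epsilon)$ touch the shallow layers. Earlier methods with so few shallow rounds need about $k\sqrt\kappa$ rounds. A device that never back-propagates through the shallow layers needs $O((\sqrt\kappa+k^2\log\kappa)\log\frac1\epsilon)$ passes. For any fixed number of back-propagation depths and sufficiently wide deep layers, the completion time is optimal among deterministic methods up to logarithmic factors. An additive bound also holds for Lipschitz convex losses if devices can defer their shallow back-propagation.

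## I. Introduction

FL trains one model on data that stay on many devices [2]. These devices differ in computing power, and the slowest one sets the length of a round. Wu, Wang and Narayana [1] proposed FedPMT for this setting. Every device runs the whole forward pass, but a weak device back-propagates only through the last layers.

Shallow layers can be small and still expensive. In the CIFAR-10 network of [1], the two convolutional layers hold about 2.5% of the weights and account for about 80% of the forward multiplications.

The aim of such a design is to reach the same optimum as full training, at the same rate, in less time. Masked gradients alone cannot do this when a device keeps the same depth throughout training (Section IV-A). Some information about the shallow layers is needed, either from occasional full backward passes or from loss values.

Two ways to collect it are known. Suppose that the shallow layers have $k$ parameters and the loss has condition number $\kappa$. An accelerated method uses about $\sqrt\kappa$ rounds and needs a shallow gradient in each. A cutting-plane method needs only about $k$ shallow gradients, but it retrains the deep layers before each one, for a total of $k\sqrt\kappa$ rounds. A device that obtains shallow gradients by finite differences performs about $k\sqrt\kappa$ passes either way.

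We therefore ask: *how often must the shallow layers be evaluated at all, and what does the exact optimum cost if some devices never back-propagate through them?*

We show that the two complexities add. The algorithm replaces the momentum point of an accelerated method by the centroid of a Gaussian measure restricted by cutting planes. Each iteration either lowers the loss or removes a fixed fraction of that measure. Large curvature in the shallow layers then enters only through a log-determinant.

Our contributions are listed below. The first three assume a smooth, strongly convex global loss. All use full-batch rounds with every device participating, and none restricts data heterogeneity.

- **Additive round complexity.** With one cut, $\tilde O(k)$ full rounds and $\tilde O(k+\sqrt\kappa)$ truncated rounds suffice simultaneously. Up to logarithms and the additive $k$, this closes a gap recorded by Kovalev, Gasnikov and Malinovsky [9]. Theorem 1 covers any fixed number of cuts and replaces $k$ by a smaller spectral quantity.
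- **Devices that never back-propagate through the shallow layers.** They need $\tilde O(\sqrt\kappa+k^2)$ passes (Theorem 2). When $\sqrt\kappa\ge k^2\log\kappa$, this is the optimal dimension-free rate of full back-propagation up to an absolute constant.
- **Completion time.** A lower bound matches Theorem 1 up to logarithms, for deterministic methods, a fixed number of depths and sufficiently wide deep layers (Theorem 4).
- **Nonsmooth losses.** With deferred back-propagation, Lipschitz convex losses need $\tilde O(k)$ full rounds and $O(\epsilon^{-2})+\tilde O(k)$ truncated rounds (Theorem 3).

## II. Related Work

**Partial Model Training in FL:** Variants of layer-wise training appear in [1], [3]–[5]. The analysis in [4] isolates error terms caused by devices selecting different layers. Hybrid zeroth- and first-order training has been studied for split learning [6]. We study the work needed to remove the error altogether.

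**Block-wise Complexity:** Let $\kappa_1$ and $\kappa_2$ be the condition numbers of two parameter blocks, the first of dimension $k$. Accelerated coordinate descent [13] and the deterministic method of [9] use about $\sqrt{\kappa_1}$ and $\sqrt{\kappa_2}$ block gradients when $\kappa_1\le\kappa_2$. They do not benefit from a small $k$.

Gladin *et al.* [10], [11] run a cutting-plane method on the small block and solve an inner problem at every step. This needs strong convexity only in the inner block, but it multiplies the inner cost by $k$. Under joint strong convexity, [9, Sec. 1.2] compares the resulting $\tilde O(k\sqrt{\kappa_2})$ bound with the lower bound $\sqrt{\kappa_2}\log(1/\epsilon)$ and leaves the gap open. Fomin and Gasnikov [12] recently showed that accurate inner solves can be avoided in the related min–max problem.

An additive cost for large eigenvalues is classical for conjugate gradients on quadratics [14], and [15] gives further spectrum-dependent rates. These results count full gradients. For Lipschitz convex functions of $k$ variables, deterministic minimization to polynomial accuracy takes $\tilde\Theta(k^2)$ function values [16].

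**Techniques:** Our proof borrows the following ideas.

- Acceleration can be viewed as a balance between descent and dual progress [17].
- Bubeck and Lee [18] combined gradient methods with cutting-plane centers.
- Condition (5) is a relative-error test in the style of Monteiro and Svaiter [19], used for blocks in [9].
- Appendix B adapts the accumulative regularization of Lan, Ouyang and Zhang [20].

To our knowledge, the additive bound of Lemma 2 and its consequences for block gradients are new.

**TABLE I.** Two blocks, with logarithms omitted and $n=\min\{k,\sqrt{\kappa_1}\}$. The last column replaces each shallow gradient by $k$ finite differences.

| Method | Full rounds | All rounds | Passes without shallow back-propagation |
|---|---|---|---|
| Accelerated gradient [7] | $\sqrt{\kappa_1}+\sqrt{\kappa_2}$ | $\sqrt{\kappa_1}+\sqrt{\kappa_2}$ | $k(\sqrt{\kappa_1}+\sqrt{\kappa_2})$ |
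| Block acceleration [9] | $\sqrt{\kappa_1}$ | $\sqrt{\kappa_1}+\sqrt{\kappa_2}$ | $k\sqrt{\kappa_1}+\sqrt{\kappa_2}$ |
| Nested cutting planes [10] | $k$ | $k\sqrt{\kappa_2}$ | $k^2+k\sqrt{\kappa_2}$ |
| **This paper** | $n$ | $n+\sqrt{\kappa_2}$ | $kn+\sqrt{\kappa_2}$ |

## III. Preliminary

### A. Federated Learning

Device $j\in\mathcal K$ has a local loss $F_j$ and a weight $p_j\ge0$, with $\sum_jp_j=1$. The objective is

$$\min_w F(w):=\sum_{j\in\mathcal K}p_jF_j(w). \tag{1}$$

We write $w^*$ for a minimizer, set $F^*=F(w^*)$, and call $F(w)-F^*$ the *gap* of $w$. The server knows an initial model $w^0$ and a bound $\Delta_0$ on its gap. For a target $0<\epsilon<\Delta_0$, let $\Lambda=\lceil\log_2(\Delta_0/\epsilon)\rceil$.

We write $\|x\|_A^2=x^\top Ax$. Inside $O(\cdot)$, $\log x$ means $1+\ln x$, and $\tilde O$ hides logarithmic factors. Arithmetic is exact.

### B. System Heterogeneity

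The available back-propagation depths split the model into segments $w=(w_1,\dots,w_m)$, ordered from shallow to deep, with $m\ge2$. Segment $l$ has $d_l$ parameters, and $k=d_1$.

In a **round of level $l$**, the server broadcasts a model $w$ that agrees with the previous one on segments $1,\dots,l-1$. It receives the aggregates

$$F(w),\quad \nabla_lF(w),\ \dots,\ \nabla_mF(w).$$

Every run begins with a round of level 1, which we also call a full round.

In a round of level $l$, back-propagation stops at segment $l$. A device that caches the input of segment $l$ also skips the earlier segments in its forward pass. Such a round takes time $\tau_l$ on the slowest device, where $\tau_1\ge\dots\ge\tau_m$. The completion time is the sum of these times. Server computation is not counted.

## IV. Partial Model Training

### A. System Model

We first explain why masked gradients are not enough. Take two segments and two equally weighted devices with

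$$F_1(w)=\tfrac12\|w\|^2,\qquad F_2(w)=\tfrac12\|w\|^2-2\langle a,w_1\rangle .$$

Suppose that device 2 reports only $\nabla_2F_2$. Then no message depends on $a$, although $w^*=(a,0)$. Hence, with fixed depths, the convergence statement of [1] does not follow from smoothness and strong convexity. Its Proposition 1, with a positive constant, must be read as an extra hypothesis.

Our algorithm runs in stages, each of which halves a bound $\Delta$ on the gap. A stage has an integer parameter $N$ and a positive definite matrix $M$. A **probe** at a point $c$ is any procedure that returns a vector $g$ and a model $y^+$ such that

$$F(w)\ \ge\ F(y^+)+\langle g,w-c\rangle+\frac14\|g\|_{M^{-1}}^2-\frac{\Delta}{8N}\qquad\text{for all }w. \tag{2}$$

We will implement a probe by holding the shallow segment fixed, training the other segments briefly, and then taking one shallow gradient.

---

**Algorithm 1** One stage

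**Input:** model $y$, gap bound $\Delta$, center $o$, radius $R$, integer $N$.

1. Let $\nu=\mathcal N(o,\sigma^2I)$ with $\sigma^2=R^2/(32N)$. Let $P$ be the whole parameter space.
2. Repeat $73N$ times:
   - Let $z$ be the centroid of $\nu$ restricted to $P$.
   - Probe at $c=(1-\frac1N)y+\frac1Nz$ to obtain $(g,y^+)$, and evaluate $F(y^+)$.
   - **Descent:** if $F(y^+)\le F(y)-\Delta/(8N)$, set $y\leftarrow y^+$.
   - **Cut:** otherwise, set $P\leftarrow P\cap\{w:\langle g,w-z\rangle\le0\}$.
3. Return $y$.

---

### B. Convergence Analysis

The assumptions concern only the global loss, and the server knows their constants.

**Assumption 1 (strong convexity).** $F$ is differentiable and $\mu$-strongly convex jointly in all segments.

**Assumption 2 (segment-wise smoothness).** For every $w$ and every vector $s$ supported on segment $l$,

$$F(w+s)\le F(w)+\langle\nabla F(w),s\rangle+\begin{cases}\frac12\|s\|_H^2,&l=1,\\[2pt] \frac{\beta_l}2\|s\|^2,&l\ge2,\end{cases}$$

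where $H\succeq\mu I$ and $\beta_l\ge\mu$.

The strong convexity and smoothness assumptions of [1] imply these with $H=LI$ and $\beta_l=L$. In that case we write $\kappa=L/\mu$.

Let $\eta_1\ge\dots\ge\eta_k$ be the eigenvalues of $H$. Put $\kappa_1=\eta_1/\mu$, and $\kappa_l=\beta_l/\mu$ for $l\ge2$. Put $\bar\kappa_l=\max_{2\le i\le l}\kappa_i$, with $\bar\kappa_1=0$. With $\ln_+x=\max\{\ln x,0\}$, define the integers

$$h=\max\{r\le k:\eta_r\ge\mu r^2\},\qquad N=\min\Big\{n\ge1:\sum_{i=1}^k\ln_+\frac{\eta_i}{\mu n^2}\le n\Big\}. \tag{3}$$

If $n\ge h+1$, at most $h$ terms of the sum are nonzero, and each is at most $\ln\kappa_1$. If $n\ge\sqrt{\kappa_1}$, all terms vanish. Therefore

$$h\le\min\{k,\sqrt{\kappa_1}\},\qquad N\le\lceil\sqrt{\kappa_1}\rceil,\qquad N=O(h\log\kappa_1). \tag{4}$$

Set $\lambda=\mu N^2$. Let $M_1$ be $H$ with every eigenvalue below $\lambda$ raised to $\lambda$, and let $M=\operatorname{diag}(M_1,\lambda I)$. Then $M\succeq\lambda I$ and $\ln\det(M/\lambda)\le N$.

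**Proposition 1.** *Let Assumptions 1 and 2 hold. Write $c=(c_1,c')$, and let $x=(c_1,v)$ have gradient $(\nabla_1F(x),g')$. Suppose that*

$$\langle g',c'-v\rangle\ge\frac{\|g'\|^2}{2\lambda}. \tag{5}$$

*Let $g_1=\nabla_1F(x)+e$, where $\|e\|^2\le\mu\Delta/(16N)$. Then $g=(g_1,g')$ and $y^+=(c_1-M_1^{-1}g_1,\,v)$ satisfy (2).*

*Proof.* Strong convexity and Young's inequality give, for all $w$,

$$F(w)\ge F(x)+\langle g,w-c\rangle+\langle g',c'-v\rangle-\frac{\|e\|^2}{2\mu}.$$

Since $M_1\succeq H\succeq\mu I$, Assumption 2 gives

$$F(y^+)\le F(x)-\tfrac12\|g_1\|^2_{M_1^{-1}}+\langle e,M_1^{-1}g_1\rangle\le F(x)-\tfrac14\|g_1\|^2_{M_1^{-1}}+\frac{\|e\|^2}{\mu}.$$

Combine these inequalities with (5). The total error is $3\|e\|^2/(2\mu)\le\Delta/(8N)$. ∎

**Lemma 1 (cost of a probe).** *Let Assumptions 1 and 2 hold, and suppose that the devices hold $c_1$. A point $v$ satisfying (5) can be found with no round of level 1 and, for each $l\ge2$, at most*

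$$4\cdot256^{\,l-1}\max\{1,\sqrt{\bar\kappa_l}/N\}$$

*rounds of level $l$.*

The next lemma uses neither assumption and holds for any choice of $N$ and $M$ that meets its conditions.

**Lemma 2 (one-stage convergence).** *Let $F$ have a minimizer $w^*$ with $\|o-w^*\|\le R$, and let the input of Algorithm 1 have gap at most $\Delta$. Put $\lambda=2\Delta N^2/R^2$. Suppose that every probe satisfies (2) with one matrix $M$ such that*

$$M\succeq\lambda I,\qquad\ln\det(M/\lambda)\le N.$$

*Then the output has gap at most $\Delta/2$.*

The lemmas are proved in Appendices A and B, with Lemma 2 first. The following three theorems are proved in Appendix C.

**Theorem 1.** *Under Assumptions 1 and 2, a deterministic algorithm finds a model with gap at most $\epsilon$ using, for every $l$ simultaneously, at most*

$$300^{\,l}\max\{N,\sqrt{\bar\kappa_l}\}\,\Lambda$$

*rounds of level $l$. In particular, for $m=2$ it uses*

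$$O(\Lambda k\log\kappa_1)\ \text{ full rounds}\qquad\text{and}\qquad O\big(\Lambda(\sqrt{\kappa_2}+k\log\kappa_1)\big)\ \text{ truncated rounds}.$$

**Theorem 2 (no shallow back-propagation).** *Let $m=2$, let Assumptions 1 and 2 hold, and let every $F_j$ have an $L$-Lipschitz gradient. Suppose that back-propagation on device $j$ never reaches $k_j\le k$ of the parameters of segment 1. A gap of at most $\epsilon$ is still attained. Device $j$ performs $O((N+\sqrt{\kappa_2})\Lambda)$ forward and truncated backward passes, plus $73k_jN\Lambda$ further forward passes. Its total number of passes is*

$$O\big((\sqrt{\kappa_2}+k^2\log\kappa_1)\,\Lambda\big).$$

For nonsmooth losses we use one more property of back-propagation. While $w_1$ is fixed, the backward map through segment 1 is linear in the error signal arriving at the cut. A device can therefore average these signals over many truncated rounds and propagate the average once. We say that the devices support **deferred back-propagation** if one full round can return the average of the segment-1 components of the subgradients used in the truncated rounds since the previous full round.

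**Theorem 3 (nonsmooth losses).** *Let $m=2$, let every $F_j$ be convex, and let $F$ be $G$-Lipschitz with a minimizer within distance $R$ of $w^0$. Suppose that the devices support deferred back-propagation. For $0<\epsilon<GR$, a gap of at most $\epsilon$ is attained with*

$$O\Big(k\log^2\frac{GR}\epsilon\Big)\ \text{ full rounds}\qquad\text{and}\qquad O\Big(\frac{G^2R^2}{\epsilon^2}+k\log^2\frac{GR}\epsilon\Big)\ \text{ truncated rounds}.$$

We add three observations.

1) *The leading terms carry no extra logarithm.* In sufficiently high dimension, deterministic methods need order $\sqrt\kappa\log(1/\epsilon)$ gradients in the smooth case and order $G^2R^2/\epsilon^2$ in the Lipschitz case, even with full back-propagation [7], [8]. For $m=2$, our bounds are a constant multiple of these plus an additive term in $k$.

2) *The inner solver can be replaced.* The outer loop needs only condition (5), which the server can check. Any federated solver that reaches it can be used, including one with local steps or device sampling. Our own solver uses only weighted sums of device messages.

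3) *The centroid is a low-dimensional object.* It lies in $o$ plus the span of at most $73N$ cut vectors, whatever the model size. The proof needs only that each cut removes a quarter of the remaining mass. This leaves room for approximating the centroid by sampling, as in [21].

## V. Completion Time

We now show that the schedule of Theorem 1 is nearly optimal at every depth. Let $r_1=h$, and let $r_l=\min\{d_l,\lfloor\sqrt{\kappa_l}\rfloor\}$ for $l\ge2$.

**Theorem 4.** *Fix $\mu,H,\beta_2,\dots,\beta_m$ and a level $l$. For every deterministic algorithm there is a quadratic loss satisfying Assumptions 1 and 2 on which the algorithm either uses at least $\lfloor r_l/4\rfloor$ rounds of level at most $l$, or fails to bring the gap below half its initial value.*

The proof is in Appendix D. To interpret the bound, suppose that $d_l\ge\sqrt{\kappa_l}$ for all $l\ge2$, and define

$$\mathcal T=\tau_1h+\sum_{l=2}^m\tau_l\sqrt{\kappa_l}. \tag{6}$$

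Every run contains a full round, and $\max\{1,\lfloor x/4\rfloor\}\ge x/8$. By Theorem 4, the worst-case completion time for $\epsilon<\Delta_0/2$ is therefore at least $\mathcal T/(8m)$.

Conversely, $\tau_l\sqrt{\bar\kappa_l}\le\max_{2\le i\le l}\tau_i\sqrt{\kappa_i}$, because the times $\tau_l$ are nonincreasing. Theorem 1 and (4) then give completion time $O(\mathcal T\Lambda\log\kappa_1)$ for fixed $m$.

Thus, under these conditions, **the optimal deterministic completion time is $\tilde\Theta(\mathcal T)$**. One algorithm attains it for all round times $\tau_1\ge\dots\ge\tau_m$.

## VI. Conclusion

In convex FL, reaching the exact optimum does not require multiplying the training cost by the number of frozen parameters. For smooth, strongly convex losses, the shallow layers need to be evaluated only $\tilde O(h)$ times, with $h\le k$, while the deep layers keep the accelerated rate. Devices that cannot back-propagate through the shallow layers pay an additive $\tilde O(kh)$ forward passes.

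These are worst-case complexity results. They assume convexity, full-batch information and full participation, so they do not cover the stochastic training of the networks in [1]. The constants are large and grow exponentially with the number of depths, and we report no experiments. We have not proved that the $k^2$ term of Theorem 2 is necessary for smooth losses.

## Appendix

### A. Proof of Lemma 2

We use two published facts.

- **Grünbaum's inequality** [22, Lemma 5.12]. Under a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$.
- **Šidák's inequality** [23]. If $(X_1,\dots,X_n)$ is a centered Gaussian vector and $\gamma>0$, then $\Pr(|X_t|\le\gamma\text{ for all }t)\ge\prod_t\Pr(|X_t|\le\gamma)$.

Suppose that the output has gap larger than $\Delta/2$. Since $F(y)$ never increases, the gap of $y$ exceeds $\Delta/2$ throughout the stage. Each descent lowers it by at least $\Delta/(8N)$, so there are fewer than $4N$ descents. The number of cuts is therefore

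$$n>69N. \tag{A1}$$

**Every cut has a margin.** Apply (2) at $w=y$ with weight $1-1/N$ and at $w=w^*$ with weight $1/N$. By the definition of $c$,

$$F(y)-\frac{F(y)-F^*}{N}\ge F(y^+)+\frac{\langle g,w^*-z\rangle}{N}+\frac14\|g\|^2_{M^{-1}}-\frac\Delta{8N}.$$

At a cut, $F(y^+)>F(y)-\Delta/(8N)$. Together with $F(y)-F^*>\Delta/2$, this gives

$$\langle g,z-w^*\rangle>\frac\Delta4+\frac N4\|g\|^2_{M^{-1}}\ge\gamma\|g\|_{M^{-1}},\qquad\gamma:=\frac{\sqrt{N\Delta}}2. \tag{A2}$$

In particular, $g\ne0$.

**Upper bound on the remaining mass.** The restriction of $\nu$ to the convex set $P$ is log-concave, and each cut passes through its centroid. By Grünbaum's inequality, the final set satisfies

$$\nu(P)\le(1-1/e)^n\le(3/4)^n. \tag{A3}$$

**Lower bound on the remaining mass.** Let $g^1,\dots,g^n$ be the cut vectors, and put

$$a_t=\frac{g^t}{\|g^t\|_{M^{-1}}},\qquad C=\{s:|\langle a_t,s\rangle|\le\gamma\text{ for all }t\}.$$

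By (A2), $w^*+C\subseteq P$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and let $u=w^*-o$. Since $C$ is symmetric and $\|u\|^2/(2\sigma^2)\le16N$,

$$\nu(P)\ge e^{-\|u\|^2/(2\sigma^2)}\int_C\cosh\!\Big(\frac{\langle s,u\rangle}{\sigma^2}\Big)\varphi(s)\,ds\ge e^{-16N}\int_C\varphi .$$

Let $\tilde\varphi$ be the density of $\mathcal N(0,\sigma^2\lambda M^{-1})$. Since $M\succeq\lambda I$, we have pointwise

$$\tilde\varphi\le\det(M/\lambda)^{1/2}\varphi\le e^{N/2}\varphi .$$

Under $\tilde\varphi$, each $\langle a_t,s\rangle$ has variance $\sigma^2\lambda=N\Delta/16=\gamma^2/4$. A standard normal variable lies in $[-2,2]$ with probability greater than $0.9544$. Šidák's inequality gives $\int_C\tilde\varphi\ge0.9544^n$, and hence

$$\nu(P)\ge e^{-16.5N}\,0.9544^n. \tag{A4}$$

Since $\ln(0.9544/0.75)>0.24$, (A3) and (A4) imply $0.24\,n\le16.5N$. Thus $n<69N$, which contradicts (A1). ∎

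### B. Proof of Lemma 1

Set $b_1=\lambda$. For $l\ge2$, let $b_l$ be the smallest number of the form $4^{S+1}b_{l-1}$, with $S\ge0$ an integer, such that $b_l\ge2\beta_l$. Then $b_l\le\max\{4b_{l-1},8\beta_l\}$, so

$$b_l\le4^l\max\{\lambda,\mu\bar\kappa_l\}. \tag{B1}$$

An *$(l,q)$-function* is a function of $(w_l,\dots,w_m)$ formed as follows. Fix the earlier segments of $F$ at the values held by the devices, and add a known quadratic with Hessian $q'I$, where $0\le q'\le q$. One round of level $l$ gives its gradient.

We construct two procedures for $l=m,m-1,\dots,2$.

- **Step$(l)$** takes an $(l,b_l/2)$-function $\psi$ and a point $c$. It returns $x$, $g=\nabla\psi(x)$ and $y^+$ with

$$\psi(w)\ge\psi(y^+)+\langle g,w-c\rangle+\frac{\|g\|^2}{2b_l}\qquad\text{for all }w. \tag{B2}$$

- **Relax$(l)$** takes an $(l,b_{l-1}/2)$-function $\phi$ and a point $c$. It returns $x$ with

$$\langle\nabla\phi(x),c-x\rangle\ge\frac{\|\nabla\phi(x)\|^2}{2b_{l-1}}. \tag{B3}$$

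Condition (5) is (B3) for $l=2$ and $\phi=F(c_1,\cdot)$.

**Constructing Step$(l)$.** Write $c=(c_l,c')$ and install $c_l$ with a round of level $l$. If $l<m$, obtain $v$ by calling Relax$(l+1)$ on $\psi(c_l,\cdot)$ at $c'$. If $l=m$, the blocks $c'$, $v$ and $g'$ are empty. A second round of level $l$ gives $g=(g_l,g')$ at $x=(c_l,v)$. Set $y^+=(c_l-g_l/b_l,\,v)$.

The smoothness of $\psi$ in segment $l$ is at most $\beta_l+b_l/2\le b_l$, so $\psi(x)\ge\psi(y^+)+\|g_l\|^2/(2b_l)$. Convexity gives

$$\psi(w)\ge\psi(x)+\langle g,w-c\rangle+\langle g',c'-v\rangle .$$

Together with (B3) at level $l+1$, these inequalities prove (B2).

**Accelerating Step$(l)$.** Write $b=b_l$, and let $q$ minimize $\psi$. We claim that from any point $p$, a total of $n$ calls of Step$(l)$ produces a point $y_n$ with

$$\psi(y_n)-\psi(q)\le\frac{2b\|p-q\|^2}{n^2}. \tag{B4}$$

This is Nesterov's argument [7]. Put $A_t=t^2/(4b)$ and $\alpha_t=A_t-A_{t-1}$, so that $b\alpha_t^2\le A_t$. Start from $y_0=z_0=p$. At time $t$, call Step$(l)$ at $(A_{t-1}y_{t-1}+\alpha_tz_{t-1})/A_t$, and set $y_t=y^+$ and $z_t=z_{t-1}-\alpha_tg$.

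Adding (B2) at $y_{t-1}$ and at $q$, with weights $A_{t-1}$ and $\alpha_t$, shows that

$$A_t(\psi(y_t)-\psi(q))+\tfrac12\|z_t-q\|^2$$

is nonincreasing in $t$. This proves (B4).

**Constructing Relax$(l)$.** Put $a=b_{l-1}$, $a_s=4^sa$ and $\rho=1/32$. Then $b=4a_S$. Start with $p_0=c$ and $\psi_{-1}=\phi$. For $s=0,\dots,S$, define

$$\psi_s=\psi_{s-1}+\frac{a_s}2\|\cdot-\,p_s\|^2,$$

and obtain $p_{s+1}$ by $64\sqrt{b/a_s}$ accelerated steps on $\psi_s$ from $p_s$. Finally, call Step$(l)$ on $\psi_S$ at $p_{S+1}$ and return its point $x$.

The added quadratic always has coefficient at most $a/2+4a_S/3\le b/2$, so all calls are admissible. Their number is

$$1+64(2^{S+2}-2)\le128\sqrt{b/a}.$$

To verify (B3), let $q_s$ minimize $\psi_s$, and put $D_s=\|p_s-q_s\|$. By (B4) and $a_s$-strong convexity,

$$\psi_s(p_{s+1})-\psi_s(q_s)\le\tfrac12\rho^2a_sD_s^2,\qquad\|p_{s+1}-q_s\|\le\rho D_s. \tag{B5}$$

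Comparing $\psi_{s+1}$ at $q_{s+1}$ and at $q_s$ gives $D_{s+1}\le\|p_{s+1}-q_s\|$. Hence

$$D_s\le\rho^sD_0,\qquad\|p_{s+1}-p_s\|\le(1+\rho)\rho^sD_0.$$

For the final call, (B2) at $w=p_{S+1}$ and (B5) give

$$\|\nabla\psi_S(x)\|\le2a_S\rho^{S+1}D_0 .$$

It follows that $\|x-q_S\|\le2\rho^{S+1}D_0$. Summing a geometric series yields $\|x-p_s\|\le2\rho^sD_0$ for all $s\le S$. Therefore

$$\|\nabla\psi_0(x)\|\le\|\nabla\psi_S(x)\|+\sum_{s=1}^Sa_s\|x-p_s\|\le aD_0\Big(\frac1{16}+\frac27\Big)\le\frac{aD_0}2 .$$

Strong convexity gives $\|x-q_0\|\le D_0/2$, so $\|x-c\|\ge D_0/2$. Thus

$$\|\nabla\phi(x)+a(x-c)\|\le a\|x-c\|.$$

Squaring this inequality gives (B3).

**Counting rounds.** One call of Relax$(2)$ causes at most $128^{l-1}\sqrt{b_l/b_1}$ calls of Step$(l)$. Each uses two rounds of level $l$. The lemma follows from (B1). ∎

### C. Proofs of Theorems 1–3

**Theorem 1.** Run $\Lambda$ stages with $\Delta=\Delta_0,\Delta_0/2,\dots$. In each stage, let $o$ be the input model and let $R^2=2\Delta/\mu$. Strong convexity gives $\|o-w^*\|\le R$, and $2\Delta N^2/R^2=\mu N^2=\lambda$.

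Each iteration uses three full rounds. They install $c_1$, obtain $\nabla F(x)$, and evaluate $F(y^+)$. Between the first two, Lemma 1 supplies $v$. Proposition 1 with $e=0$ shows that this is a valid probe, so Lemma 2 halves the gap bound in every stage.

Including the evaluation of its input, a stage uses at most $219N+1\le300N$ full rounds. For $l\ge2$, it uses at most

$$292\cdot256^{l-1}\max\{N,\sqrt{\bar\kappa_l}\}\le300^l\max\{N,\sqrt{\bar\kappa_l}\}$$

rounds of level $l$. The statement for $m=2$ follows from (4). ∎

**Theorem 2.** The shallow gradient is used only once per probe, at $x$. Device $j$ replaces each of its $k_j$ unavailable partial derivatives by a forward difference with step

$$t=\frac1{2L}\sqrt{\frac{\mu\Delta}{kN}} .$$

This costs $k_j$ further forward passes. Each coordinate has error at most $Lt/2$, and the same bound holds after averaging over devices. Hence

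$$\|e\|^2\le\frac{kL^2t^2}4=\frac{\mu\Delta}{16N}.$$

Proposition 1 still applies, and the proof of Theorem 1 is otherwise unchanged. There are $73N\Lambda$ probes, and $N=O(k\log\kappa_1)$. ∎

**Theorem 3.** Here we take $N=\lceil k\ln(5G^2R^2/\epsilon^2)\rceil$ and keep $o=w^0$ in every stage. The initial gap is at most $GR$. Run stages with $\Delta=GR,\,GR/2,\dots$ while $\Delta>\epsilon$. In each stage, put

$$\lambda=\frac{2\Delta N^2}{R^2},\qquad n=\Big\lceil\frac{4G^2R^2}{N\Delta^2}\Big\rceil,\qquad M=\operatorname{diag}(\lambda nI_k,\ \lambda I).$$

Then $\ln\det(M/\lambda)=k\ln n\le N$ and $G^2/(\lambda n)\le\Delta/(8N)$.

To probe at $c=(c_1,c_2)$, install $c_1$ and set $v_0=c_2$. For $t=0,\dots,n-1$, let $g^t$ be the aggregated subgradient at $(c_1,v_t)$, and set

$$v_{t+1}=v_t-\frac{g_2^t}{\lambda n}.$$

These steps need only truncated rounds. Deferred back-propagation then gives $g=\frac1n\sum_tg^t$. Put $y^+=(c_1,\frac1n\sum_{t<n}v_t)$.

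Averaging the subgradient inequalities and using convexity gives

$$F(w)\ge F(y^+)+\langle g,w-c\rangle+\frac1n\sum_t\langle g_2^t,c_2-v_t\rangle .$$

The last term equals

$$\frac{\|g_2\|^2}{2\lambda}-\frac{1}{2\lambda n^2}\sum_t\|g_2^t\|^2\ \ge\ \frac{\|g_2\|^2}{2\lambda}-\frac{G^2}{2\lambda n}\ \ge\ \frac14\|g\|^2_{M^{-1}}-\frac{G^2}{\lambda n},$$

where we used $\|g^t\|\le G$. Thus (2) holds, and Lemma 2 applies.

A stage uses $O(N)$ full rounds and $73Nn\le73(N+4G^2R^2/\Delta^2)$ truncated rounds. There are $O(\log(GR/\epsilon))$ stages, and the terms $\Delta^{-2}$ form a geometric series with sum $O(\epsilon^{-2})$. ∎

### D. Proof of Theorem 4

We use the classical chain construction [7], [8]. Let $r=r_l$ and $n=\lfloor r/4\rfloor$. We may assume that $n\ge1$ and $w^0=0$.

Let $E$ be an $r$-dimensional subspace of segment $l$. For $l=1$, take the span of the top $r$ eigenvectors of $H$. For orthonormal $e_1,\dots,e_n\in E$, put $\xi_i=\langle e_i,w_l\rangle$ and give every device the loss

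$$F(w)=\frac\mu2\|w\|^2-\xi_1+\frac{\mu r^2}{16}\sum_{i<n}(\xi_i-\xi_{i+1})^2 .$$

The Hessian lies between $\mu I$ and $(\mu+\mu r^2/2)I\preceq\mu r^2I$ on $E$, and it equals $\mu I$ on the orthogonal complement. Both assumptions therefore hold. Also, $F(0)=0$, and $F^*$ does not depend on the choice of the $e_i$.

Segment $l$ changes only in rounds of level at most $l$. Let $x^i$ be its value in the $i$-th such round. When $x^i$ is announced, choose $e_i\in E$ orthogonal to $e_1,\dots,e_{i-1}$ and to $x^1,\dots,x^i$. This is possible because $2n\le r$.

At $x^i$, the coordinates $\xi_i,\dots,\xi_n$ all vanish. Until the next such round, every loss and gradient thus depends only on $e_1,\dots,e_i$. The answers are consistent with all later choices.

Suppose that the algorithm stops after fewer than $n$ such rounds. Choose the remaining $e_i$ orthogonal also to segment $l$ of its output $\hat w$. Then $\xi_n=0$ at $\hat w$, and the Cauchy–Schwarz inequality gives $\sum_{i<n}(\xi_i-\xi_{i+1})^2\ge\xi_1^2/n$. Hence

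$$F(\hat w)\ge\min_{\xi}\Big(-\xi+\frac{\mu r^2\xi^2}{16n}\Big)=-\frac{4n}{\mu r^2}\ge-\frac1{4\mu n}.$$

On the other hand, evaluating $F$ at $(e_1+\dots+e_n)/(\mu n)$ gives $F^*\le-1/(2\mu n)$. Thus $F(\hat w)\ge F^*/2$, and the gap of $\hat w$ is at least half the initial gap. ∎

## References

[1] H. Wu, P. Wang, and C. V. A. Narayana, "Straggler-resilient federated learning: Tackling computation heterogeneity with layer-wise partial model training in mobile edge network," arXiv:2311.10002, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] S. Lee *et al.*, "Embracing federated learning: Enabling weak client participation via partial model training," arXiv:2406.15125, 2024.

[4] Y. Sun *et al.*, "Exploring selective layer fine-tuning in federated learning," arXiv:2408.15600, 2024.

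[5] A. Dabaja and R. El-Azouzi, "FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training," arXiv:2605.02337, 2026.

[6] Z. Kou, Z. Chen, J. Yang, and C. Shen, "Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning," arXiv:2601.09076, 2026.

[7] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[8] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] D. Kovalev, A. Gasnikov, and G. Malinovsky, "Optimal algorithm for min-min strongly convex optimization," arXiv:2212.14439, 2022.

[10] E. Gladin, M. Alkousa, and A. Gasnikov, "Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other," *Automation and Remote Control*, vol. 82, no. 10, pp. 1679–1691, 2021.

[11] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa, "Solving smooth min-min and min-max problems by mixed oracle algorithms," arXiv:2103.00434, 2021.

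[12] I. Fomin and A. V. Gasnikov, "Saddle-point problems with a low-dimensional block do not need accurate inner solves," arXiv:2609.32441, 2026.

[13] Y. Nesterov and S. U. Stich, "Efficiency of the accelerated coordinate descent method on structured optimization problems," *SIAM J. Optim.*, vol. 27, no. 1, pp. 110–123, 2017.

[14] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.*, vol. 48, pp. 499–523, 1986.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

[16] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

[17] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," in *Proc. ITCS*, 2017.

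[18] S. Bubeck and Y. T. Lee, "Black-box optimization with a politician," in *Proc. ICML*, 2016.

[19] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, no. 2, pp. 1092–1125, 2013.

[20] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[21] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, vol. 51, no. 4, pp. 540–556, 2004.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

[23] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, no. 318, pp. 626–633, 1967.
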